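# Linear Schemes for Cache-aided General Linear Function Retrieval: The Optimal Cache Size to Within One Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching uses content stored at the users to serve several of them with one transmission. Wan, Sun, Ji, Tuninetti and Caire extended it to general linear function retrieval, where each of $K$ users asks for $\lambda F$ arbitrary linear combinations of $F$ library symbols. They expressed the load of the best linear scheme as a minrank problem, left it unsolved, and proposed a grouping scheme instead. This paper studies that minrank as $F\to\infty$, for every $K\ge2$ and every finite field. We determine exactly the smallest cache fraction with which a linear scheme serves almost all demands at a given load. We then show that extra cache of the size of one demand suffices to serve all demands.

As $K\to\infty$ with $K\lambda$ fixed, the worst-case bounds meet and are attained with uncoded placement. For $\lambda=1/K$ and cache fraction $\mu$, the optimal linear load tends to $1-\sqrt\mu$, whereas the grouping scheme gives $1-\mu$. We also determine exactly when a linear scheme can beat the uncoded baseline in the worst case. All converse bounds concern linear schemes.

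**Index Terms:** Coded caching; linear function retrieval; minrank; subspace configurations.

## I. Introduction

Caching moves traffic from busy hours to quiet ones by storing part of a library at the users in advance. Maddah-Ali and Niesen [1] showed that the stored content also creates coded multicasting opportunities. When each user requests one file, the optimal load under uncoded placement is known [2]. The same load suffices when the users request element-wise linear combinations of the files [3].

Wan, Sun, Ji, Tuninetti and Caire [4] removed the element-wise restriction. In their model, each user caches a fraction $\mu$ of a vector of $F$ symbols. It later requests the product of this vector with an arbitrary $\lambda F\times F$ matrix. An uncoded baseline has normalized load $\min\{K\lambda,1-\mu\}$. Their grouping scheme achieves $\min\{\lceil K/g\rceil\lambda,1/g\}$ at $\mu=1-1/g$ and interpolates between these points. It gains nothing over the baseline when $\lambda\ge1/K$.

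In [4, Remark 2] the best linear scheme is described by a min-max-min rank problem, which is set aside as hard. Converse bounds and better schemes are left open. This paper addresses that rank problem in the limit of a large library. Our contributions, all for linear schemes, are as follows.

- We find the exact cache fraction $\mu_0(\rho)$ needed to serve almost all demands at load $\rho$. For $K\ge4$ and $K\lambda\le1$, it exceeds the parameter-counting bound on infinitely many intervals.
- We show that the worst-case optimal cache fraction lies between $\mu_0(\rho)$ and $\mu_0(\rho)+\lambda$. For some parameters it equals $\mu_0(\rho)+(1-1/K)\lambda$, so the additive term cannot be dropped.
- We deduce the exact worst-case load in the limit of many users with $K\lambda$ fixed, and in the limit of short demands. For finite $K$ and $\lambda$ we obtain it on explicit intervals of $\mu$.
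- We prove that the baseline can be beaten in the worst case if and only if $\max\{\lambda,(1-\lambda)/K\}<\mu<1-\lambda$.

Apart from [4], the closest works are [5] and [6]. Yao and Jafar [5] found the capacity of linear computation broadcast with many users, for random side information and demands over large extension fields. Their codes are linear over a subfield rather than over the field of the demands, so they lie outside the class studied here. Sun [6] found the generic capacity of a many-to-one computation problem using balanced subspace configurations and the recursion (2) below. We borrow the term "balanced" from that paper. Neither work optimizes a placement or treats worst-case demands.

Several of our tools are classical. Balance is semistability of quiver representations [7], and Lemma 2(a) is a finite-field analogue of results on general representations [8]. The operations in Appendix B are reflection functors [9]. The set $\Sigma_K$ was found by Kruglyak, Rabanovich and Samoilenko [10] in their study of sums of projections. Counting converses go back to Valiant [11] and are used for distributed computing in [12]. Cyclic assignments appear in [13], and column-by-column completion of generic matrices in [14]. We prove everything we need over an arbitrary finite field.

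### Paper Organization

Section II defines the problem. Section III states the results and gives an example. Section IV compares the bounds numerically, and Section V concludes. The theorems are proved in the Appendices.

### Notation Convention

Bold letters are vectors and matrices, and calligraphic letters are sets and vector spaces. We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $[x]^+=\max\{x,0\}$. The residue of $i$ modulo $n$, taken in $[n]$, is $\mathrm{Mod}(i,n)$. The row space of $\mathbf A$ is $\mathrm{row}(\mathbf A)$, and a semicolon stacks matrices vertically. We use the standard fact that the number of $j$-dimensional subspaces of $\mathbb F_q^n$ lies between $q^{j(n-j)}$ and $4q^{j(n-j)}$.

## II. System Model

A server holds $\mathbf w\in\mathbb F_q^F$ and broadcasts to $K\ge2$ users. A linear scheme has two phases.

- In the **placement phase**, before the demands are known, user $k$ stores $\mathbf P_k\mathbf w$, where $\mathbf P_k\in\mathbb F_q^{M\times F}$. The placement is *uncoded* if every stored symbol is an entry of $\mathbf w$.
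- In the **delivery phase**, user $k$ requests $\mathbf D_k\mathbf w$, where $\mathbf D_k\in\mathbb F_q^{L\times F}$. Everyone learns $\mathbf D=[\mathbf D_1;\dots;\mathbf D_K]$, and the server broadcasts $\mathbb F_q$-linear forms in $\mathbf w$.

If the broadcast forms span $\mathcal X$, then user $k$ can decode if and only if $\mathrm{row}(\mathbf D_k)\subseteq\mathcal X+\mathrm{row}(\mathbf P_k)$. As in [4, Remark 2], the smallest load for a given demand and the optimal worst-case load are therefore

$$
R(\mathbf P,\mathbf D)=\min_{\mathbf T_1,\dots,\mathbf T_K}\operatorname{rank}[\mathbf D_1+\mathbf T_1\mathbf P_1;\dots;\mathbf D_K+\mathbf T_K\mathbf P_K],\qquad
R_{\rm minrank}=\min_{\mathbf P}\max_{\mathbf D}R(\mathbf P,\mathbf D). \tag{1}
$$

*Tradeoff for a large library.* Fix $K$, $q$ and $\lambda\in(0,1]$. A pair $(\mu,\rho)\in[0,1]^2$ is *achievable* if $R_{\rm minrank}\le R$ along some sequence with $F\to\infty$ and $(L,M,R)/F\to(\lambda,\mu,\rho)$. The achievable pairs form a closed set. Let $\mu_{\rm lin}(\rho)$ be the least achievable $\mu$ for a given $\rho$, and let $\rho_{\rm lin}(\mu)$ be the least achievable $\rho$ for a given $\mu$.

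*Typical demands.* We define $\mu_{\rm typ}(\rho)$ in the same way, but require only a placement with $R(\mathbf P,\mathbf D)\le R$ for a fraction $1-o(1)$ of all matrices $\mathbf D$. Clearly $\mu_{\rm typ}\le\mu_{\rm lin}$.

**Remark 1 (Baseline).** Unicast delivery costs $K\lambda$. Giving all users the same cache and sending the rest of the library costs $1-\mu$. Hence $\rho_{\rm lin}(\mu)\le\rho_{\rm base}(\mu):=\min\{K\lambda,1-\mu\}$ [4]. $\square$

## III. Main Results

Define

$$
a_0=0,\qquad a_{j+1}=\frac{K}{K-a_j}, \tag{2}
$$

stopping if the value $K$ is reached, and let

$$
\Sigma_K=\{a_j,\ K-a_j:\ j\ge0\}\ \cup\ \{x:\ x(K-x)\ge K\}.
$$

Thus $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $K\ge4$, the $a_j$ increase to the smaller root of $x(K-x)=K$. Then $\Sigma_K$ consists of a central interval (a single point if $K=4$) and two sequences converging to its ends. We use three properties.

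- **(S1)** The set $\Sigma_K$ is closed and contains the integers $0,\dots,K$. Each irrational element is a limit of smaller rational elements.
- **(S2)** The set $[0,K]\setminus\Sigma_K$ is the union of the *gaps* $(a_j,a_{j+1})$ and $(K-a_{j+1},K-a_j)$. By (2), every gap $(a,a^+)$ satisfies $a^+(K-a)=K$.
- **(S3)** The map $x\mapsto K/x$ preserves $\Sigma_K\setminus\{0\}$. Indeed, it swaps $a_{j+1}$ with $K-a_j$, and the central interval consists of the $x>0$ with $x+K/x\le K$.

Let $\lfloor x\rfloor_K$ be the largest element of $\Sigma_K$ that is at most $x$, and $\lceil x\rceil_K$ the smallest that is at least $x$. Put

$$
\mu_0(\rho)=(1-\rho)\left(1-\frac{\lfloor\rho/\lambda\rfloor_K}{K}\right).
$$

The following theorem is proved in Appendix A.

**Theorem 1.** *For every $K\ge2$, every finite field, and all $\lambda\in(0,1]$ and $\rho\in[0,1]$, the following hold.*

*(a) For typical demands, $\mu_{\rm typ}(\rho)=\mu_0(\rho)$.*

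*(b) For worst-case demands, $\mu_0(\rho)\le\mu_{\rm lin}(\rho)\le\mu_0(\rho)+\lambda$. More precisely, for every $b\in\Sigma_K$ with $b\le\rho/\lambda$,*

$$
\mu_{\rm lin}(\rho)\le(1-\rho)\left(1-\frac bK\right)+\lambda\min\left\{1,\frac{b(K-b)}K\right\}. \tag{3}
$$

*(c) For every $s\in[K]$ with $s\le\rho/\lambda$, worst-case load $\rho$ is achievable with an uncoded placement of cache fraction at most $(1-\rho)(1-s/K)+2\lambda$. If $s$ divides $K$, then $2\lambda$ can be replaced by $\lambda$.* $\square$

The converse is uniform in $q$, so letting the field grow with $F$ does not help. The worst-case bounds meet in the following regimes.

**Corollary 1 (Many users).** *Fix $\mu\in(0,1)$, and let $K\to\infty$ with $K\lambda\to\gamma\in(0,\infty)$. Then*

$$
\rho_{\rm lin}(\mu)\to\frac{1+\gamma-\sqrt{(1-\gamma)^2+4\gamma\mu}}2,
$$

*and uncoded placement attains this limit. For $\gamma=1$ the limit is $1-\sqrt\mu$.*

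*Proof.* For $0<\rho<\min\{1,\gamma\}$, both $\mu_0(\rho)$ and the bound in (c) with $s=\lfloor\rho/\lambda\rfloor$ tend to $(1-\rho)(1-\rho/\gamma)$. This function decreases strictly from $1$ to $0$, and the stated limit is its inverse. $\square$

**Corollary 2 (Fixed number of users).** *For every gap $(a,a^+)$,*

$$
\rho_{\rm lin}(\mu)=a^+\lambda\qquad\text{whenever}\qquad 1-\frac{a^+}K\le\mu\le(1-a^+\lambda)\left(1-\frac aK\right).
$$

*Moreover, for fixed $K$ and $\mu\in(0,1)$, we have $\rho_{\rm lin}(\mu)/\lambda\to\lceil K(1-\mu)\rceil_K$ as $\lambda\to0$.*

*Proof.* By (3), the pair $(1-b/K,b\lambda)$ is achievable whenever $b\in\Sigma_K$ and $b\lambda\le1$. This gives both upper bounds. For the first lower bound, $\rho<a^+\lambda$ implies $\mu_0(\rho)>(1-a^+\lambda)(1-a/K)\ge\mu$. For the second, let $0\le x<\lceil K(1-\mu)\rceil_K$. Then $\lfloor x\rfloor_K<K(1-\mu)$, so $\mu_0(x\lambda)>\mu$ for small $\lambda$. $\square$

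The next theorem, proved in Appendix C, also covers long demands, for which the term $\lambda$ in Theorem 1 is large.

**Theorem 2.** *For every $K\ge2$, every finite field, and all $\lambda\in(0,1]$ and $\mu\in[0,1]$,*

$$
\rho_{\rm lin}(\mu)\ge\sum_{k=1}^K\min\Big\{\lambda,\big[1-\mu-(k-1)\max\{\lambda,\mu\}\big]^+\Big\}. \tag{4}
$$

*If $\lambda<\mu<1-\lambda$, then*

$$
\rho_{\rm lin}(\mu)\le1-\mu-\frac{\min\{\mu,1-\mu\}-\lambda}{K-1}. \tag{5}
$$

*Furthermore, $\rho_{\rm lin}(\mu)<\rho_{\rm base}(\mu)$ if and only if $\max\{\lambda,(1-\lambda)/K\}<\mu<1-\lambda$.* $\square$

Theorem 1 rests on four ideas.

1. *Choose the decoders first.* Once each user's decoding matrix is fixed, finding the encoder is a linear system. With load $bL$, this system can absorb all that the users have not cached, provided that the uncached directions form a balanced configuration of density $b$. Such configurations exist exactly for the rational $b\in\Sigma_K$.
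2. *Let the demands choose the decoders.* We set aside $bL$ library symbols and use each user's demand coefficients on them as its decoding matrix. These symbols then cost neither cache nor additional load. This produces the factor $1-\rho$.
3. *Repair the decoders with a small cache.* A bad demand makes those decoders degenerate. If each user caches $L$ combinations of the symbols set aside, it can perturb its decoder and cancel the perturbation afterwards.
4. *Count only the densest part of the broadcast.* When $R/L$ lies in a gap, some subspace of the broadcast must serve disproportionately many demanded symbols. Counting the choices of this subspace gives a stronger converse than counting whole broadcasts.

**Remark 2 (Comparison with the grouping scheme).** Let $g\in[K-1]$ and $\mu=(g-x)/(g+1)$ with $0\le x\le1/g$. Put $s=\lceil K/g\rceil$ and $s'=\lceil K/(g+1)\rceil$. Every branch of [4, Theorem 1] has load at least $\min\{s\lambda,\ s'\lambda+x,\ 1-\mu\}$. By (3), load $s\lambda$ needs cache at most $1-s/K\le\mu$, and load $s'\lambda+x$ needs cache at most $(1-s'/K)(1-x)\le\mu$. Load $1-\mu$ is the case $b=0$. For $\mu\ge1-1/K$, the load $\min\{\lambda,1-\mu\}$ of [4] is given by $b\in\{0,1\}$. Thus (3) is never worse than [4]. $\square$

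**Remark 3 (The additive term is needed).** Let $(K-1)\lambda\le\rho<\min\{K\lambda,1-\lambda\}$. With $b=K-1$, the right side of (3) is

$$
\mu_1=\frac{1-\rho+(K-1)\lambda}{K}=\mu_0(\rho)+\left(1-\frac1K\right)\lambda,
$$

and $\mu_1>\lambda$. For $\lambda\le\mu<\mu_1$, the right side of (4) equals $(K-1)\lambda+\min\{\lambda,1-K\mu\}$, which exceeds $\rho$. Hence $\mu_{\rm lin}(\rho)=\mu_1$. $\square$

**Remark 4 (Small demand ranges).** In [4, Remark 4], the cost of announcing demands is negligible when they come from small known sets. The lower bound $\mu_0$ already holds for some sets of constant size. If $\mu<\mu_0(\rho)$, Appendix A shows that each placement serves at most a fraction $q^{-\epsilon F^2}$ of the demands, with $\epsilon>0$ independent of $F$. There are at most $q^{KF^2}$ placements. So, with positive probability, no placement serves all of $\lfloor K/\epsilon\rfloor+1$ independent random demands. $\square$

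**Example 1.** Take $K=6$ and $\lambda=1/12$. Example 1 of [4] achieves $(\mu,\rho)=(47/72,\,15/72)$. We achieve $(46/72,\,12/72)$ with uncoded placement. For simplicity, let $3\mid L$ and $q>6L$.

*Placement Phase.* Split the library into $\mathbf w^0$, of length $2L$, and $\mathbf v_1,\mathbf v_2,\mathbf v_3$, each of length $10L/3$. Users $2j-1$ and $2j$ form pair $j$ and cache the two vectors $\mathbf v_i$ with $i\ne j$. Odd users also cache the first half of $\mathbf w^0$, and even users the second half. Each cache has $23L/3=46F/72$ symbols.

*Delivery Phase.* Up to cached terms, the stacked demand of pair $j$ is $\mathbf A_j\mathbf w^0+\mathbf C_j\mathbf v_j$, where $\mathbf A_j$ is $2L\times2L$. Choose $t\in\mathbb F_q$ so that all three matrices $\mathbf A_j+t\mathbf I$ are invertible, and send the $2L$ symbols

$$
\mathbf x=\mathbf w^0+\sum_{j=1}^3(\mathbf A_j+t\mathbf I)^{-1}\mathbf C_j\mathbf v_j .
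$$

Both users of pair $j$ obtain $\mathbf A_j\mathbf w^0+\mathbf C_j\mathbf v_j+t\mathbf w^0$. Each needs only its own half of this vector, and it has cached the same half of $\mathbf w^0$. The scheme therefore works for every demand. $\square$

## IV. Numerical Evaluations

The table lists worst-case normalized loads. Our achievable loads are rounded up and the lower bounds are rounded down.

| $K$ | $\lambda$ | $\mu$ | Scheme of [4] | Scheme (3) | Lower bound for linear schemes |
|---|---|---|---|---|---|
| 6 | 1/12 | 47/72 | 0.208 | 0.161 | 0.126 |
| 10 | 1/50 | 0.4 | 0.200 | 0.115 | 0.110 |
| 10 | 1/50 | 0.6 | 0.100 | 0.075 | 0.070 |
| 10 | 1/10 | 0.5 | 0.500 | 0.368 | 0.292 |
| 100 | 1/100 | 0.8 | 0.200 | 0.112 | 0.105 |

Corollary 2 gives exact values as well. For $K=4$, $\mu=0.7$ and $\lambda\le1/20$, the optimal linear load is $4\lambda/3$, while the scheme of [4] has load $2\lambda$.

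## V. Conclusions

For a large library, we determined the optimal cache size of linear schemes exactly for typical demands, and to within the size of one demand in the worst case. We also characterized when the uncoded baseline is an optimal linear scheme.

The exact worst-case value is not determined for all parameters. In particular, we do not know whether $\mu_{\rm lin}=\mu_0$ when $\lambda$ is small and $\rho/\lambda$ lies inside the central interval of $\Sigma_K$. We make no optimality claim against schemes that are not $\mathbb F_q$-linear.

## Appendix A: Proof of Theorem 1

A *configuration* is a nonzero finite-dimensional space $\mathcal Y$ over $\mathbb F_q$ together with subspaces $\mathcal Y_1,\dots,\mathcal Y_K$. For a subspace $\mathcal W\subseteq\mathcal Y$, let

$$
d(\mathcal W)=\sum_{k=1}^K\dim(\mathcal W\cap\mathcal Y_k).
$$

The configuration is *balanced of density $b$* if $d(\mathcal W)\le b\dim\mathcal W$ for all $\mathcal W$, with equality for $\mathcal W=\mathcal Y$. The following lemma is proved in Appendix B.

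**Lemma 1.** *The density of every balanced configuration lies in $\Sigma_K$. Conversely, every rational $b\in\Sigma_K$ is the density of a balanced configuration over $\mathbb F_q$ whose $K$ subspaces have equal dimension.* $\square$

### A. Two lemmas on decoding matrices

Fix a configuration in $\mathcal Y=\mathbb F_q^c$ and an integer $r$. For $\mathbf U=(\mathbf U_1,\dots,\mathbf U_K)$ with $\mathbf U_k\in\mathbb F_q^{L\times r}$, let $e(\mathbf U)$ be the dimension of the space

$$
\Big\{(\mathbf Z_1,\dots,\mathbf Z_K):\ \mathbf Z_k\in\mathbb F_q^{c\times L}\text{ has its columns in }\mathcal Y_k,\ \ \sum_k\mathbf Z_k\mathbf U_k=\mathbf 0\Big\}. \tag{6}
$$

**Lemma 2.** *(a) If the configuration is balanced of density $b$, $r\ge bL$, and $\mathbf U$ is uniformly random, then $\mathbb E\,q^{e(\mathbf U)}\le q^{c^2}$.*

*(b) Fix any $\mathbf A_k,\mathbf G_k\in\mathbb F_q^{L\times r}$. Let $\mathbf U_k=\mathbf A_k+\mathbf T_k\mathbf G_k$ with independent uniform $\mathbf T_k\in\mathbb F_q^{L\times L}$. Then $\mathbb E\,q^{e(\mathbf U)}\le q^{e(\mathbf G)+Kc^2}$.*

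*Proof.* In both parts we sum, over all tuples with columns in the $\mathcal Y_k$, the probability that $\sum_k\mathbf Z_k\mathbf U_k=\mathbf 0$.

(a) Let $\mathcal W$ be the column space of $[\mathbf Z_1,\dots,\mathbf Z_K]$. The probability is $q^{-r\dim\mathcal W}$. At most $q^{L\,d(\mathcal W)}\le q^{r\dim\mathcal W}$ tuples have column space $\mathcal W$. So each subspace contributes at most $1$, and there are at most $q^{c^2}$ subspaces.

(b) Let $\mathcal W_k$ be the column space of $\mathbf Z_k$, and put $N=q^{L\sum_k\dim\mathcal W_k}$. The tuple $(\mathbf Z_k\mathbf T_k)_k$ is uniform over the $N$ tuples whose $k$-th matrix has its columns in $\mathcal W_k$. The required equation is

$$
\sum_k(\mathbf Z_k\mathbf T_k)\mathbf G_k=-\sum_k\mathbf Z_k\mathbf A_k .
$$

At most $q^{e(\mathbf G)}$ of these $N$ tuples solve it, so the probability is at most $q^{e(\mathbf G)}/N$. At most $N$ tuples $(\mathbf Z_k)_k$ have the given column spaces, and there are at most $q^{Kc^2}$ choices of $(\mathcal W_k)_k$. $\square$

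**Lemma 3.** *For every $\mathbf U$ there is a set $\mathcal E\subseteq[K]\times[L]$ with $|\mathcal E|\le e(\mathbf U)$ and the following property. For all $\mathbf C_1,\dots,\mathbf C_K\in\mathbb F_q^{L\times c}$, there is $\mathbf B\in\mathbb F_q^{r\times c}$ such that row $\ell$ of $\mathbf C_k-\mathbf U_k\mathbf B$ annihilates $\mathcal Y_k$ whenever $(k,\ell)\notin\mathcal E$.*

*Proof.* Let the columns of $\mathbf Y_k$ be a basis of $\mathcal Y_k$, and consider the linear map $\mathbf B\mapsto(\mathbf U_k\mathbf B\mathbf Y_k)_k$. A functional $(\mathbf H_k)_k\mapsto\sum_k\operatorname{tr}(\mathbf H_k\mathbf S_k)$ vanishes on its image exactly when $\sum_k(\mathbf Y_k\mathbf S_k)\mathbf U_k=\mathbf 0$. Hence the image has codimension $e(\mathbf U)$, and the map becomes surjective after $e(\mathbf U)$ suitable coordinates are deleted. Let $\mathcal E$ index the rows containing those coordinates. Now solve $\mathbf U_k\mathbf B\mathbf Y_k=\mathbf C_k\mathbf Y_k$ on the remaining coordinates. $\square$

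### B. Achievability in parts (a) and (b)

The case $\rho=1$ is trivial, so let $\rho<1$. By (S1) and closedness, it suffices to treat rational $b\in\Sigma_K$ with $b\le\rho/\lambda$. Lemma 1 gives a balanced configuration in $\mathbb F_q^c$ with $\dim\mathcal Y_k=bc/K$, where $c$ does not depend on $F$. Put $r=\lceil bL\rceil$. By Lemma 2(a), we can fix $\mathbf G$ with $e(\mathbf G)\le c^2$.

*Placement Phase.* Split the library into a block $\mathbf w^0\in\mathbb F_q^r$, blocks $\mathbf w^1,\dots,\mathbf w^n\in\mathbb F_q^c$, and a remainder of $(\rho-b\lambda)F+o(F)$ symbols. Then $cn=(1-\rho)F+o(F)$. For each $i\in[n]$, user $k$ stores $\mathbf w^i$ modulo $\mathcal Y_k$. It can thus evaluate on $\mathbf w^i$ every linear form that annihilates $\mathcal Y_k$. This takes $(1-b/K)cn$ symbols.

*Delivery Phase.* The server sends the remainder uncoded, and we omit it from now on. Write $\mathbf D_k\mathbf w=\sum_{i=0}^n\mathbf D_k^i\mathbf w^i$.

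Given decoding matrices $\mathbf U$, apply Lemma 3 to $\mathbf C_k=\mathbf D_k^i$ for each $i\in[n]$. This gives matrices $\mathbf B_i$ with one common set $\mathcal E$. The server sends the demanded symbols indexed by $\mathcal E$ directly, together with

$$
\mathbf x=\mathbf w^0+\sum_{i=1}^n\mathbf B_i\mathbf w^i .
$$

The total load is at most $\rho F+e(\mathbf U)+o(F)$, and

$$
\mathbf D_k\mathbf w=\mathbf U_k\mathbf x+(\mathbf D_k^0-\mathbf U_k)\mathbf w^0+\sum_{i=1}^n(\mathbf D_k^i-\mathbf U_k\mathbf B_i)\mathbf w^i. \tag{7}
$$

In every row outside $\mathcal E$, user $k$ knows the last sum from its cache. It remains to make the middle term available while keeping $e(\mathbf U)=o(F)$. We do this in three ways.

*The solution for typical demands.* Take $\mathbf U_k=\mathbf D_k^0$, so the middle term vanishes. By Lemma 2(a) and Markov's inequality, $e(\mathbf U)\le\sqrt F$ for a fraction $1-o(1)$ of the demands. The cache fraction is $(1-\rho)(1-b/K)$. Hence $\mu_{\rm typ}\le\mu_0$.

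*The solution with additive term $\lambda$.* User $k$ also caches the $L$ symbols $\mathbf G_k\mathbf w^0$. For any demand, Lemma 2(b) gives matrices $\mathbf T_k$ such that $\mathbf U_k=\mathbf D_k^0+\mathbf T_k\mathbf G_k$ satisfies $e(\mathbf U)\le(K+1)c^2$. The middle term of (7) is $-\mathbf T_k\mathbf G_k\mathbf w^0$, which user $k$ knows.

*The solution with additive term $\lambda b(K-b)/K$.* Put no library symbols in $\mathbf w^0$, treat it as zero, and take $\mathbf U=\mathbf G$. Now $cn=(1-\rho+b\lambda)F+o(F)$, so the cache fraction is $(1-b/K)(1-\rho+b\lambda)$.

The last two solutions prove (3).

### C. Uncoded placement

We use the same delivery with $b=s$, $r=sL$ and $c=K$. For $j\in[K]$, let $\mathcal S_j=\{\mathrm{Mod}(i,K):i\in[j:j+s-1]\}$. Let $\mathcal Y_k$ be spanned by the $s$ unit vectors whose index $j$ satisfies $k\in\mathcal S_j$. Storing $\mathbf w^i$ modulo $\mathcal Y_k$ now means storing its other $K-s$ entries.

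Split $\mathbf w^0$ into $s$ pieces of length $L$, and let $\mathbf E_i\in\mathbb F_q^{L\times sL}$ select piece $\mathrm{Mod}(i,s)$. User $k$ also stores $\mathbf E_k\mathbf w^0$ and $\mathbf E_{k+K}\mathbf w^0$, which coincide if $s\mid K$. The placement is uncoded and has the claimed size. With independent uniform $\mathbf T_1,\dots,\mathbf T_{2K}\in\mathbb F_q^{L\times L}$, put

$$
\mathbf U_k=\mathbf D_k^0+\mathbf T_k\mathbf E_k+\mathbf T_{k+K}\mathbf E_{k+K}.
$$

User $k$ then knows the middle term of (7).

Reading (6) row by row gives $e(\mathbf U)=\sum_je_j$. Here $e_j$ is the dimension of the space of tuples of row vectors $(\mathbf z_k)_{k\in\mathcal S_j}$ with $\sum_k\mathbf z_k\mathbf U_k=\mathbf 0$. Fix $j$ and a tuple with $t$ nonzero vectors, and condition on all $\mathbf T_i$ with $i\notin[j:j+s-1]$. The remaining random terms $\mathbf z_{\mathrm{Mod}(i,K)}\mathbf T_i\mathbf E_i$ occupy distinct pieces. Exactly $t$ of them are uniform on their pieces, independently of each other. So the sum vanishes with probability at most $q^{-tL}$.

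Summing over the $2^s$ possible supports gives $\mathbb E\,q^{e_j}\le2^s\le q^s$. By Jensen's inequality, $\mathbb E\,e(\mathbf U)\le Ks$. Thus for every demand some choice has $e(\mathbf U)\le Ks$, which proves (c).

### D. Converse

Let $\mu<\mu_0(\rho)$, which forces $\rho<\min\{1,K\lambda\}$. Let $(L,M,R)/F\to(\lambda,\mu,\rho)$, fix any placement, and draw $\mathbf D$ uniformly. We show that, for some $\epsilon>0$ and all large $F$,

$$
\Pr[R(\mathbf P,\mathbf D)\le R]\le q^{-\epsilon F^2}. \tag{8}
$$

This gives $\mu_{\rm lin}\ge\mu_{\rm typ}\ge\mu_0$.

*Step 1: counting witnesses.* A *witness of type* $(r,l_1,\dots,l_K)$ consists of an $r$-dimensional space $\mathcal X'\subseteq\mathbb F_q^F$ and $l_k$-dimensional spaces $\mathcal L_k\subseteq\mathbb F_q^L$ of row vectors such that

$$
\mathbf v\mathbf D_k\in\mathcal X'+\mathrm{row}(\mathbf P_k)\qquad\text{for all }\mathbf v\in\mathcal L_k,\ k\in[K].
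$$

Let $l$ be the mean of the $l_k$. A fixed choice of spaces is a witness with probability at most $q^{-Kl(F-M-r)}$. By concavity, $\sum_kl_k(L-l_k)\le Kl(L-l)$. So a witness of a given type exists with probability at most $4^{K+1}q^\Phi$, where

$$
\Phi=r(F-r)+Kl(L-l)-Kl(F-M-r).
$$

Suppose that, for some number $b$, the type satisfies

$$
r\le bl\qquad\text{and}\qquad K(L-l)\le(K-b)(R-r). \tag{9}
$$

Then

$$
\Phi\le l\big[b(F-r)+(K-b)(R-r)-K(F-M-r)\big]=l\big[KM-(K-b)(F-R)\big]. \tag{10}
$$

*Step 2: every served demand has a witness.* Let $a=\lfloor\rho/\lambda\rfloor_K$ and suppose $R(\mathbf P,\mathbf D)\le R$. Then there are matrices $\mathbf D_k'=\mathbf D_k+\mathbf T_k\mathbf P_k$ whose rows lie in one space $\mathcal X$ of dimension $R$. We find a witness satisfying (9) with $b=a+o(1)$ and $l\ge\eta F$. Neither $b$ nor the constant $\eta>0$ will depend on $\mathbf P$ or $\mathbf D$.

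If $\rho/\lambda\in\Sigma_K$, take $\mathcal X'=\mathcal X$, $l_k=L$ and $b=R/L$.

If $\rho/\lambda$ lies in the gap $(0,1)$, take $\mathcal X'=0$ and $b=0$. Let $\mathcal L_k$ be an $(L-R)$-dimensional subspace of the left kernel of $\mathbf D_k'$.

Otherwise $\rho/\lambda$ lies in a gap $(a,a^+)$ with $a\ge1$, and we take $b=a$. Since $R\ge L$ for large $F$, we can choose $L$-dimensional spaces $\mathcal Y_k$ with $\mathrm{row}(\mathbf D_k')\subseteq\mathcal Y_k\subseteq\mathcal X$. For this configuration, build a Harder–Narasimhan-type chain $0=\mathcal X_0\subsetneq\dots\subsetneq\mathcal X_m=\mathcal X$ by choosing each $\mathcal X_i\supsetneq\mathcal X_{i-1}$ to maximize

$$
\theta_i=\frac{d(\mathcal X_i)-d(\mathcal X_{i-1})}{\dim\mathcal X_i-\dim\mathcal X_{i-1}}.
$$

By maximality, the $\theta_i$ are nonincreasing. Equip $\mathcal X_i/\mathcal X_{i-1}$ with the images of the spaces $\mathcal Y_k\cap\mathcal X_i$. For $\mathcal X_{i-1}\subseteq\mathcal W\subseteq\mathcal X_i$, the space $\mathcal W/\mathcal X_{i-1}$ meets these images in total dimension $d(\mathcal W)-d(\mathcal X_{i-1})$. Hence the quotient is balanced of density $\theta_i$, and $\theta_i\in\Sigma_K$ by Lemma 1.

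By (S3), the interval $(K/a^+,K/a)$ misses $\Sigma_K$. So each $\theta_i$ is either at least $K/a$ or at most $K/a^+$, and the latter equals $K-a$ by (S2). Let $\mathcal X'$ be the last $\mathcal X_i$ with $\theta_i\ge K/a$, or $0$ if there is none. Put $r=\dim\mathcal X'$ and $l_k=\dim(\mathcal X'\cap\mathcal Y_k)$. Summing over the steps below and above $\mathcal X'$ gives

$$
Kl\ge\frac Ka\,r\qquad\text{and}\qquad KL-Kl\le(K-a)(R-r).
$$

This is (9). It also gives $l\ge L-R/a^+=(\lambda-\rho/a^+)F+o(F)$, where $\lambda-\rho/a^+>0$.

Finally, consider the map $\mathbf v\mapsto\mathbf v\mathbf D_k'$ from $\mathbb F_q^L$ to $\mathcal Y_k/(\mathcal X'\cap\mathcal Y_k)$. Its kernel has dimension at least $l_k$. Choosing $\mathcal L_k$ inside this kernel completes the witness.

*Step 3: union bound.* The bracket on the right of (10) equals $-K(\mu_0(\rho)-\mu)F+o(F)$, and $l\ge\eta F$. There are at most $(F+1)^{K+1}$ types. A union bound proves (8), with $\epsilon$ independent of $q$. $\square$

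## Appendix B: Proof of Lemma 1

Let $\mathcal B\subseteq[0,K]$ be the set of densities of balanced configurations over $\mathbb F_q$. One-dimensional configurations show that $\mathcal B$ contains $0,1,\dots,K$. We first give two operations on a balanced configuration of density $b$ and dimension $c$.

*First operation: $K-b\in\mathcal B$.* Take the annihilators $\mathcal Y_k^\perp$ in the dual space. We have

$$
\dim(\mathcal W^\perp\cap\mathcal Y_k^\perp)=c-\dim\mathcal W-\dim\mathcal Y_k+\dim(\mathcal W\cap\mathcal Y_k).
$$

The sum over $k$ is at most $(K-b)(c-\dim\mathcal W)=(K-b)\dim\mathcal W^\perp$, with equality for $\mathcal W=0$.

*Second operation: if $b>1$, then $f(b):=K-\frac b{b-1}\in\mathcal B$.* The summation map $\bigoplus_k\mathcal Y_k\to\mathcal Y$ is onto, because its image $\mathcal I$ satisfies $bc=d(\mathcal I)\le b\dim\mathcal I$. Its kernel $\mathcal N$ therefore has dimension $(b-1)c>0$. Let $\pi_k:\mathcal N\to\mathcal Y_k$ be the $k$-th projection.

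For a subspace $\mathcal W\subseteq\mathcal N$, put $u=\sum_k\dim\pi_k(\mathcal W)$. By balance, the sum of the spaces $\pi_k(\mathcal W)$ in $\mathcal Y$ has dimension at least $u/b$. The space $\mathcal W$ lies in the kernel of the summation map on $\bigoplus_k\pi_k(\mathcal W)$, so $\dim\mathcal W\le u-u/b$. Hence

$$
\sum_k\dim(\mathcal W\cap\ker\pi_k)=K\dim\mathcal W-u\le f(b)\dim\mathcal W.
$$

For $\mathcal W=\mathcal N$ we also have $u\le bc=\frac b{b-1}\dim\mathcal N$, so equality holds. Thus the spaces $\ker\pi_k\subseteq\mathcal N$ form a balanced configuration of density $f(b)$.

The function $f$ is increasing on $(1,\infty)$. From (2) we get $a_{j+2}=(K-a_j)/(K-a_j-1)$ whenever $a_{j+2}$ is defined. Therefore

$$
f(a_{j+2})=a_j,\qquad f(K-a_j)=K-a_{j+2}. \tag{11}
$$

*No gap meets $\mathcal B$.* If $b>0$, a line inside a nonzero $\mathcal Y_k$ shows that $b\ge1$. This excludes $(a_0,a_1)$. On $(a_1,a_2)$ we have $f(b)<f(a_2)=0$, which is impossible for a density. By (11), $f$ maps $(a_{j+2},a_{j+3})$ into $(a_j,a_{j+1})$. Induction therefore excludes every gap $(a_j,a_{j+1})$, and the first operation excludes the remaining gaps.

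*Every rational $b\in\Sigma_K$ is in $\mathcal B$.* Starting from $0$ and $1$, the two operations and (11) give all $a_j$ and $K-a_j$. A rational root of $b(K-b)=K$ is an integer, so it is also covered. It remains to treat the case $b(K-b)>K$.

Let $\beta=b/K$, so that $\kappa:=K\beta(1-\beta)-1>0$. Take $c$ large with $\beta c$ an integer, and let the $\mathcal Y_k$ be independent uniform $\beta c$-dimensional subspaces of $\mathbb F_q^c$. Fix $\mathcal W$ of dimension $j\in[c-1]$. Summing over the $i$-dimensional subspaces of $\mathcal W$ gives

$$
\Pr[\dim(\mathcal W\cap\mathcal Y_k)\ge i]\le4q^{i(j-i)}\cdot4q^{-i(c-\beta c)}=16q^{-h(i)},\qquad h(i)=i(c-\beta c-j+i).
$$

The function $h$ is convex, and $h'(\beta j)=(1-\beta)(c-j)+\beta j>0$. So $\sum_ki_k>bj$ implies

$$
\sum_kh(i_k)\ge Kh(\beta j)=(1+\kappa)\,j(c-j).
$$

Take a union bound over $j$, $\mathcal W$ and $(i_k)_k$. The configuration is unbalanced with probability at most

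$$
\sum_{j=1}^{c-1}4\,\big(16(c+1)\big)^Kq^{-\kappa j(c-j)}.
$$

This tends to $0$ as $c\to\infty$, because $j(c-j)\ge c-1$.

*Equal dimensions.* A direct sum of two balanced configurations of the same density is balanced. Indeed, for a subspace $\mathcal W$ of the sum, let $\mathcal W_1$ be its intersection with the first summand and $\mathcal W_2$ its projection to the second. Then $d(\mathcal W)\le d(\mathcal W_1)+d(\mathcal W_2)$ and $\dim\mathcal W=\dim\mathcal W_1+\dim\mathcal W_2$. The direct sum of the $K$ cyclic relabelings of a balanced configuration is therefore balanced, and its subspaces have equal dimension. $\square$

## Appendix C: Proof of Theorem 2

### A. Proof of (4)

We adapt the acyclic bound of index coding [15]. Fix a placement and let $m=\max\{L,M\}$. Since each cache has dimension at most $M$, there is a chain $\mathcal V_1\subseteq\dots\subseteq\mathcal V_{K+1}\subseteq\mathbb F_q^F$ with $\dim\mathcal V_k=\min\{F,M+(k-1)m\}$ and with $\mathrm{row}(\mathbf P_k)\subseteq\mathcal V_k$ for $k\in[K]$. Put

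$$
n_k=\min\{L,\dim\mathcal V_{k+1}-\dim\mathcal V_k\}=\min\{L,[F-M-(k-1)m]^+\}.
$$

Let user $k$ request $n_k$ forms in $\mathcal V_{k+1}$ that are independent modulo $\mathcal V_k$, padded with zero rows. If $\mathcal X$ is a valid broadcast space, each of these forms is congruent modulo $\mathcal V_k$ to an element of $\mathcal X\cap\mathcal V_{k+1}$. Thus

$$
\dim(\mathcal X\cap\mathcal V_{k+1})-\dim(\mathcal X\cap\mathcal V_k)\ge n_k.
$$

Summing over $k$ and normalizing gives (4).

### B. Proof of (5)

*Placement Phase.* Choose matrices $\mathbf P_k$ of rank $M$ such that $\operatorname{rank}[\mathbf P_j;\mathbf P_k]\ge\min\{2M,F\}-\sqrt F$ for all $j\ne k$. Uniformly random matrices have these properties with probability tending to $1$. This follows from Markov's inequality, since the left kernel of a uniform $u\times v$ matrix contains at most $q^{u-v}$ nonzero vectors on average.

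*Delivery Phase.* Let $\mathcal C_j=\ker\mathbf P_j\cap\ker\mathbf D_j$. For $k\ne j$,

$$
\dim\mathbf P_k\mathcal C_j\ge(F-M-L)-\dim(\ker\mathbf P_j\cap\ker\mathbf P_k)\ge\min\{M,F-M\}-L-\sqrt F=:m.
$$

Let $\delta=\lfloor(m-K)/(K-1)\rfloor$, which is positive for large $F$. For each $j\in[K]$ we choose $\delta$ vectors in $\mathcal C_j$, called group $j$. We then choose $M-(K-1)\delta-K$ further vectors in $\mathbb F_q^F$. Throughout, we maintain the following property:

> For every $k$, the chosen vectors outside group $k$ have linearly independent images under $\mathbf P_k$.

This can be done one vector at a time. When we add a vector to group $j$, the earlier images under $\mathbf P_k$, $k\ne j$, span fewer than $(K-1)\delta\le m-K$ dimensions. When we add a further vector, they span fewer than $M-K$ dimensions. In both cases the new vector must avoid at most $K$ subspaces, each of codimension at least $K$ in the space it is drawn from. This is possible because $Kq^{-K}<1$.

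Applying the property for two different values of $k$ shows that all chosen vectors are independent. Their span $\mathcal N$ therefore has dimension $M+\delta-K$. The property also shows that $\mathcal N\cap\ker\mathbf P_k$ is spanned by group $k$, so it lies in $\ker\mathbf D_k$. Taking annihilators gives

$$
\mathrm{row}(\mathbf D_k)\subseteq\mathcal N^\perp+\mathrm{row}(\mathbf P_k).
$$

Broadcasting a basis of the forms in $\mathcal N^\perp$ thus serves all users with load $F-M-\delta+K$. This proves (5).

### C. Optimality of the baseline

The right side of (4) equals $\min\{K\lambda,1-\mu\}$ if $\mu\le\lambda$. It is at least $1-\mu$ if $\mu\ge1-\lambda$. It equals $K\lambda$ if $\lambda\le\mu\le(1-\lambda)/K$. The baseline is optimal in these three cases.

In the remaining case, $\max\{\lambda,(1-\lambda)/K\}<\mu<1-\lambda$. If $1-\mu\le K\lambda$, then (5) beats the baseline. Otherwise, put $\rho=(K-1)\lambda+[1-K\mu]^+$, so that $\rho<K\lambda<1$. Bound (3) with $b=K-1$ gives

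$$
\mu_{\rm lin}(\rho)\le\frac{1-[1-K\mu]^+}K\le\mu.
$$

Hence $\rho_{\rm lin}(\mu)\le\rho<K\lambda=\rho_{\rm base}(\mu)$. $\square$
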